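\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[most]{tcolorbox}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newtcolorbox{thmbox}{breakable,colback=blue!6,colframe=blue!35!black,boxrule=0.4pt}
\newtcolorbox{defbox}{breakable,colback=pink!20,colframe=pink!60!black,boxrule=0.4pt}

\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\LY}{\mathcal{L}_Y}
\newcommand{\Ltok}{\mathcal{L}_Z^{\mathrm{tok}}}
\newcommand{\Lfrag}{\mathcal{L}_X^{\mathrm{frag}}}

\title{Effective Context by the Chain Rule:\\ A Short Proof of the Tokenization Gain Theorem}
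\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A language model reads a fixed number of tokens, and those tokens spell a
variable amount of text. Fesharaki, Rami and Tchamkerten proved that this text
can be put to full use: if $w$ greedy tokens usually span $s$ source symbols,
then the best $w$-token predictor is nearly as good as the best $s$-symbol
predictor. Their proof builds a token predictor from a smoothed source
predictor, follows its loss along a long parse, and takes two limits. Is this
construction needed?

We show that it is not. We split each source symbol into the parser's decision
on reading it and the information that remains. The chain rule divides the
entropy of a token into the same two parts, and the theorem follows in half a
page, with no predictor, smoothing or limit. The argument uses only
stationarity, and it lowers the bound by a mutual information term. We also give
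short proofs of the two companion results, on fragmentation and on predictor
transfer, and show that the latter needs a convention for the final token.
\end{abstract}

\section{Introduction}

Tokenization changes both what a model sees and what it must predict. A window
of $w$ tokens holds more text than a window of $w$ characters. The next token,
however, is a string of random length, and its end is fixed by a symbol that
belongs to the token after it. It is therefore not obvious that the extra
history lowers the loss.

\citet{frt2026} showed that it does. Their tokenization gain theorem (their
Theorem~4.3) concerns a greedy tokenizer on a stationary Markov source. If a
window of $w$ tokens spans fewer than $s$ symbols with probability at most
$\epsilon$, then the optimal losses per source symbol satisfy
\begin{equation}\label{eq:original}
  \Ltok(w)\;\le\;\LY(s)+\epsilon\,R_{\cZ}\log|\cY|,
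\end{equation}
where $R_{\cZ}$ is the compression rate of the tokenizer and $\cY$ is the source
alphabet. They deduce \eqref{eq:original} from a theorem about individual
predictors on individual sequences. Yet both losses in \eqref{eq:original} are
conditional entropies of finite random variables. This suggests a question:

\begin{center}
\textbf{Does the tokenization gain follow from the chain rule alone?}
\end{center}

It does, provided that time is counted in source symbols and the state of the
parser is kept in the conditioning. The paper makes three contributions.

\begin{itemize}
\item We prove \eqref{eq:original} directly (Theorem~\ref{thm:gain}). The whole
proof is Appendix~\ref{proof:gain}. It uses the chain rule, the fact that
conditioning reduces entropy, the bound $H(Z)\le\log|\cZ|$, and a shift of time.

\item The same lines prove more. The source need not be Markov or ergodic, and
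one may subtract from the right side of \eqref{eq:original} the information that
the parser's state adds about the next symbol.

\item We reprove the other two theorems in the body of \citet{frt2026}, on
fragmentation (Theorem~\ref{thm:frag}) and on predictor transfer
(Theorem~\ref{thm:transfer}). Neither is used in the proof of
Theorem~\ref{thm:gain}.
\end{itemize}

\subsection{Related Work}

The closest work is \citet{frt2026}. The model, the notion of typical span and
the three theorems are theirs, and theirs is the only earlier proof of
\eqref{eq:original} that we know. We keep two of their ideas: a window that is
too short is charged $\log|\cZ|$ bits, and the phase of a fragment is
randomized. The stopping factors in their predictor are the probabilities of the
decision that we call $\#$.

An older line of work studies pair substitution, the elementary step of BPE.
\citet{grassberger2002} showed that it maps first-order Markov sources to
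first-order Markov sources. \citet[Theorem~3.3]{bcg2006} showed that it does not
increase the conditional entropy of any order $k\ge1$, measured per source
symbol. That result compares windows of equal length, whereas
\eqref{eq:original} compares $w$ tokens with the longer text they span. More
recently, \citet{rajaraman2024} bounded the loss of unigram models on tokenized
Markov data, and \citet{phan2024} studied the bias that longest-match parsing
causes in next-character prediction.

Our tools are classical. Expanding the entropy of a random word along a prefix
tree is the leaf entropy lemma, and expanding its mean length is the path length
lemma \citep{rueppel1994,bocherer2013}. That the mean token length is the
reciprocal of the boundary probability is a case of the formula of
\citet{kac1947}. We derive the instances we need. Charging a boundary to the
word that it ends is how \citet{oh2024} and \citet{pimentel2024} obtain word
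probabilities from subword models. What we add is the use of this accounting on
conditional entropies given the parser's state, where the terms recombine
exactly into the entropy of one source symbol.

\section{Background}

The source $\{Y_t\}_{t\in\mathbb Z}$ is a stationary process on a finite
alphabet $\cY$ with $|\cY|\ge2$. We write $Y_a^b=Y_a\cdots Y_b$, which is empty
if $b<a$. The source is \emph{Markov of order $k$} if the law of $Y_t$ given its
past depends only on $Y_{t-k}^{t-1}$. We assume this only where it is stated.

\subsection{Finite-Context Predictors}

A \emph{$w$-context predictor} $q$ gives a distribution $q(\cdot\mid c)$ for the
next symbol after each string $c$ of length $w$. Its cumulative loss on $y_1^n$
is $\ell(q;y_1^n)=-\sum_{t=w+1}^n\log q(y_t\mid y_{t-w}^{t-1})$. For finite
random variables $A$ and $C$, the minimum of $\mathbb E[-\log q(A\mid C)]$ over
$q$ is $H(A\mid C)$ \citep{cover2006}. Hence the optimal expected loss on the
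source is
\[
  \LY(w)=H(Y_0\mid Y_{-w}^{-1}).
\]

\paragraph{Notation.}
Logarithms are binary. For an event $E$ we write
\[
  H_E(A\mid C):=\Pr(E)\,H(A\mid C,E),
\]
where the entropy on the right is computed under $\Pr(\cdot\mid E)$, and the
product is $0$ if $\Pr(E)=0$. Suppose that $E$ is partitioned into events $E_i$
and that, on $E$, the value of $C$ tells which of them occurs. Grouping the
values of $C$ then gives
\begin{equation}\label{eq:split}
  H_E(A\mid C)=\sum_i H_{E_i}(A\mid C).
\end{equation}

\section{What Does Fragmentation Hide from a Predictor?}

We start with blocks of fixed length, where the chain rule applies with no
preparation.

\begin{defbox}
\begin{definition}[Fragmentation; \citealp{frt2026}]
Let $\varphi:\cY\to\mathcal X^M$ be injective, with $\mathcal X$ finite and
$M>1$. The \emph{fragmented process} is given by
$X_{M(i-1)+1}^{Mi}=\varphi(Y_i)$. Its optimal loss with a window of $Mw$
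fragments is
\[
  \Lfrag(Mw):=\min_q\sum_{\theta=1}^M
  \mathbb E\bigl[-\log q(X_\theta\mid X_{\theta-Mw}^{\theta-1})\bigr].
\]
\end{definition}
\end{defbox}

The following is Theorem~3.1 of \citet{frt2026}. We prove it in
Appendix~\ref{proof:frag}.

\begin{thmbox}
\begin{theorem}[Fragmentation]\label{thm:frag}
Let $\Theta$ be uniform on $\{1,\dots,M\}$ and independent of the source. For
every $w\ge0$,
\[
  \Lfrag(Mw)-\LY(w)
  =\sum_{\theta=2}^M I\bigl(X_\theta;X_{1-Mw}^{\theta-Mw-1}\mid X_{\theta-Mw}^{\theta-1}\bigr)
  +M\,I\bigl(\Theta;X_\Theta\mid X_{\Theta-Mw}^{\Theta-1}\bigr).
\]
If the source is Markov of order $k<w$, the sum over $\theta$ is zero.
\end{theorem}
\end{thmbox}

\paragraph{Proof idea.}
Each loss is $M$ times a conditional entropy of the single fragment $X_\Theta$.
The source predictor knows two things that the fragment predictor does not: the
phase, and the fragments that have left the window. The gap is the information
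in this pair, and the chain rule separates its two terms.

\section{Why Does a Token Window Match a Longer Source Context?}

Tokens are blocks of variable length. The part of the current token that has
already been read now plays the role of the phase.

\paragraph{Greedy tokenization.}
As in \citet{frt2026}, a vocabulary $\cZ$ is a finite set of nonempty strings
that contains $\cY$ and is closed under taking nonempty prefixes. The tokenizer
repeatedly emits the longest element of $\cZ$ that begins the unread text. We
identify a token with its string.

Since $\cZ$ is prefix-closed, the parser can read one symbol at a time. Let
$V_t\in\cZ$ be its \emph{buffer} just before it reads $Y_t$, that is, the text
from the last token start before $t$ up to position $t-1$. Then
\begin{equation}\label{eq:parser}
  (V_{t+1},D_t)=
  \begin{cases}
    (V_tY_t,\;Y_t) & \text{if } V_tY_t\in\cZ,\\
    (Y_t,\;\#) & \text{otherwise.}
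  \end{cases}
\end{equation}
This also defines the \emph{decision} $D_t$, where $\#\notin\cY$. When $D_t=\#$,
the buffer $V_t$ is emitted and a new token starts at $t$.

\paragraph{Example.}
With $\cZ=\{a,b,ab,abb\}$, the text $abbaaba$ is read as follows.
\begin{center}
\begin{tabular}{cccccccc}
\toprule
$t$   & 1   & 2   & 3    & 4     & 5    & 6   & 7\\
\midrule
$Y_t$ & $a$ & $b$ & $b$  & $a$   & $a$  & $b$ & $a$\\
$V_t$ &     & $a$ & $ab$ & $abb$ & $a$  & $a$ & $ab$\\
$D_t$ &     & $b$ & $b$  & $\#$  & $\#$ & $b$ & $\#$\\
\bottomrule
\end{tabular}
\end{center}
The completed tokens are $abb$, $a$ and $ab$. The third is spelled by its first
symbol $Y_5=a$ and the decisions $D_6=b$, $D_7=\#$. Position $7$ serves two
tokens: its decision ends one, and its symbol begins the next.

\paragraph{The token process.}
\citet{frt2026} define the token process as the stationary parse seen from a
token boundary. In our notation, $(Y_t,V_t)_{t\in\mathbb Z}$ is stationary and
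obeys \eqref{eq:parser}, and we condition on the event
\[
  B:=\{D_0=\#\}
\]
that a token starts at $0$. Call that token $Z_0$ and number the others in
order, so that $Z_{-1}=V_0$. Our results hold for every such stationary parse.
Appendix~\ref{app:stationary} checks that this agrees with their second
description of the token process, by long-run averages.

The mean token length, the compression rate and the optimal loss per source
symbol are
\[
  \alpha:=\mathbb E\bigl[\,|Z_0|\bigm| B\bigr],\qquad
  R_{\cZ}:=\frac{\log|\cZ|}{\alpha\log|\cY|},\qquad
  \Ltok(w)=\frac{H(Z_0\mid Z_{-w}^{-1},B)}{\alpha}.
\]

\begin{defbox}
\begin{definition}[Typical source span; \citealp{frt2026}]
The \emph{span} of a token window is $S(z_1^w):=|z_1|+\dots+|z_w|$. The
tokenizer is \emph{$(\epsilon,w,s)$-typical} if
$\Pr\bigl[S(Z_{-w}^{-1})<s\mid B\bigr]\le\epsilon$.
\end{definition}
\end{defbox}

We can now state the main result. Its proof is in Appendix~\ref{proof:gain}.

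\begin{thmbox}
\begin{theorem}[Tokenization gain]\label{thm:gain}
Let $w\ge1$ and $s\ge0$. If the tokenizer is $(\epsilon,w,s)$-typical for a
stationary source, then
\[
  \Ltok(w)\;\le\;\LY(s)-I(Y_0;V_0\mid Y_{-s}^{-1})+\epsilon\,R_{\cZ}\log|\cY|.
\]
In particular, \eqref{eq:original} holds.
\end{theorem}
\end{thmbox}

\paragraph{Proof idea.}
Call the buffer together with the last $s$ symbols the \emph{state}. A window of
span at least $s$ reveals the state. The next token then costs one first symbol
and a run of decisions. Each source position supplies exactly one decision, and
it supplies a first symbol exactly when that decision is $\#$. So the cost per
position is at most the entropy of the decision plus the entropy of the symbol
given the decision. By the chain rule, this is the entropy of the symbol.

\paragraph{Comparison with the original proof.}
\citet{frt2026} write down a token predictor and check that it is normalized and
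that its denominators do not vanish. They telescope its loss along a parse,
bound the boundary terms, and pass to expected loss by ergodicity. These steps
need a strictly positive source predictor, so the optimal one is smoothed and
the smoothing is removed in a limit. They also need every window to be long, so
the construction is run on $s$ tokens and then adapted to $w$ tokens. None of
these steps occurs in Appendix~\ref{proof:gain}. Conditional entropies need no
normalization, and they remain finite when some probabilities are zero.

\paragraph{Interpretation.}
The subtracted term is the counterpart of the phase term in
Theorem~\ref{thm:frag}. Fragmentation hides the position inside a block, while
tokenization reveals it. The term can be positive. Take the periodic source
$\cdots001001\cdots$ with uniform phase, $\cZ=\{0,1,00,001\}$ and $s=1$. The
buffer determines the next symbol, so the term equals $\LY(1)=2/3$.

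\paragraph{From typical to worst-case span.}
Call a token window \emph{valid} if it occurs in the greedy parse of some
infinite text, and let $w_s(w)$ be the least span of a valid window of $w$
tokens. Setting $\epsilon=0$ in Theorem~\ref{thm:gain} gives Corollary~4.2 of
\citet{frt2026}.

\begin{thmbox}
\begin{corollary}
For every $w\ge1$ and $s\le w_s(w)$, we have $\Ltok(w)\le\LY(s)$.
\end{corollary}
\end{thmbox}

Their predictor transfer theorem (their Theorem~4.1) is thus not needed for the
loss bounds. It has its own interest, since it concerns individual sequences. It
follows from the same splitting of a symbol, applied to probabilities; see
Appendix~\ref{proof:transfer}.

\begin{thmbox}
\begin{theorem}[Predictor transfer]\label{thm:transfer}
Let $w\ge1$, $s\le w_s(w)$ and $r:=\max_{z\in\cZ}|z|$. Let $q$ be an $s$-context
source predictor with all probabilities at least $\lambda>0$. There is a
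$w$-context token predictor $\tilde q$ such that, for every $y_1^n$ with greedy
parse $z_1^m$,
\[
  0\;\le\;\ell(q;y_1^n)-\ell(\tilde q;z_1^{m-1})\;\le\;\bigl((w+1)r+1\bigr)\log(1/\lambda).
\]
If $z_my\notin\cZ$ for some $y\in\cY$, then scoring $z_m$ as well adds at most
$(r+1)\log(1/\lambda)$.
\end{theorem}
\end{thmbox}

So the two losses agree up to $O(1)$. The final token is left unscored only when
every symbol would extend it, so that it is emitted solely because the text
ends. \citet{frt2026} count this token among their boundary terms. It has to be
omitted: Remark~\ref{rem:last} gives an example in which no predictor that
scores it stays within $O(1)$. Their bounds on expected loss are unaffected.

\section{Open Questions and Limitations}

Like the original proof, ours relies on a prefix-closed vocabulary, which makes
each decision a function of the buffer and one symbol. Longest-match parsing
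with other vocabularies, and BPE applied in merge order, may look further ahead.
We do not treat them here. It would be useful to know whether an equally short
chain-rule argument covers them.

The new argument is the one for Theorem~\ref{thm:gain}. Our proof of
Theorem~\ref{thm:frag} is a shortened form of the original, and the predictor in
Theorem~\ref{thm:transfer} is the original one, described as a sampling rule.
None of the results says whether a trained Transformer attains these losses.

\section{Conclusion}

A greedy token is a first symbol followed by decisions. A source symbol is a
decision followed, at a boundary, by a first symbol. Under stationarity the two
descriptions contain the same pieces at the same rates, and the tokenization
gain theorem follows by applying the chain rule to each.

\begin{thebibliography}{11}

\bibitem[Benedetto et~al.(2006)]{bcg2006}
D.~Benedetto, E.~Caglioti, and D.~Gabrielli.
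Non-sequential recursive pair substitution: some rigorous results.
\emph{J. Stat. Mech.}, P09011, 2006. arXiv:cond-mat/0607749.

\bibitem[B\"ocherer(2013)]{bocherer2013}
G.~B\"ocherer.
Rooted trees with probabilities revisited. arXiv:1302.0753, 2013.

\bibitem[Cover and Thomas(2006)]{cover2006}
T.~M. Cover and J.~A. Thomas.
\emph{Elements of Information Theory}. Wiley, second edition, 2006.

\bibitem[Fesharaki et~al.(2026)]{frt2026}
A.~J. Fesharaki, M.~Rami, and A.~Tchamkerten.
Effective context in Transformers: an analysis of fragmentation and
tokenization. arXiv:2605.13485, 2026.

\bibitem[Grassberger(2002)]{grassberger2002}
P.~Grassberger.
Data compression and entropy estimates by non-sequential recursive pair
substitution. arXiv:physics/0207023, 2002.

\bibitem[Kac(1947)]{kac1947}
M.~Kac.
On the notion of recurrence in discrete stochastic processes.
\emph{Bull. Amer. Math. Soc.}, 53:1002--1010, 1947.

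\bibitem[Oh and Schuler(2024)]{oh2024}
B.-D. Oh and W.~Schuler.
Leading whitespaces of language models' subword vocabulary pose a confound for
calculating word probabilities. arXiv:2406.10851, 2024.

\bibitem[Phan et~al.(2024)]{phan2024}
B.~Phan, M.~Havasi, M.~Muckley, and K.~Ullrich.
Understanding and mitigating tokenization bias in language models.
arXiv:2406.16829, 2024.

\bibitem[Pimentel and Meister(2024)]{pimentel2024}
T.~Pimentel and C.~Meister.
How to compute the probability of a word. arXiv:2406.14561, 2024.

\bibitem[Rajaraman et~al.(2024)]{rajaraman2024}
N.~Rajaraman, J.~Jiao, and K.~Ramchandran.
Toward a theory of tokenization in LLMs. arXiv:2404.08335, 2024.

\bibitem[Rueppel and Massey(1994)]{rueppel1994}
R.~A. Rueppel and J.~L. Massey.
Leaf-average node-sum interchanges in rooted trees with applications.
In \emph{Communications and Cryptography: Two Sides of One Tapestry}. Kluwer,
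1994.

\end{thebibliography}

\appendix

\section{Proof of Theorems}

\subsection{Proof of Theorem~\ref{thm:frag}}\label{proof:frag}

\begin{proof}
Let $C:=X_{\Theta-Mw}^{\Theta-1}$ be the window, and let
$G:=X_{1-Mw}^{\Theta-Mw-1}$ be the fragments that have left it. The sum that
defines $\Lfrag(Mw)$ is $M\,\mathbb E[-\log q(X_\Theta\mid C)]$, so
$\Lfrag(Mw)=M\,H(X_\Theta\mid C)$. By injectivity of $\varphi$ and the chain
rule,
\[
  \LY(w)=H(X_1^M\mid X_{1-Mw}^0)
  =\sum_{\theta=1}^M H(X_\theta\mid X_{1-Mw}^{\theta-1})
  =M\,H(X_\Theta\mid C,\Theta,G).
\]
The difference is
$M\,I(X_\Theta;\Theta,G\mid C)=M\,I(X_\Theta;G\mid C,\Theta)+M\,I(\Theta;X_\Theta\mid C)$.
This is the stated identity, since $G$ is empty when $\Theta=1$.

If the source is Markov of order $k<w$, then
$H(X_\theta\mid X_{1-Mk}^{\theta-1})=H(X_\theta\mid X_{1-Mw}^{\theta-1})$. The
window $X_{\theta-Mw}^{\theta-1}$ contains the first of these two histories and
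is contained in the second. It therefore gives the same entropy, and each term
of the sum is zero.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gain}}\label{proof:gain}

\begin{proof}
Write $C:=Z_{-w}^{-1}$ for the window and $U_t:=(V_t,Y_{t-s}^{t-1})$ for the
state. For $i\ge1$, the event $E_i:=\{|V_i|=i\}$ says that a token starts at $0$
and has length at least $i$. Shifting time by $i$ turns it into
$F_i:=\{|V_0|=i\}$, and the $F_i$ form a finite partition of the whole space.
Hence $\alpha\Pr(B)=\sum_i\Pr(E_i)=\sum_i\Pr(F_i)=1$, and so
$\Ltok(w)=H_B(Z_0\mid C)$.

\emph{Replace the window by the state.} Split $B$ as in \eqref{eq:split},
according to whether $S(C)\ge s$. If $S(C)\ge s$, then $C$ determines
$U_0=(Z_{-1},Y_{-s}^{-1})$, so this part contributes at most
$H_B(Z_0\mid C,U_0)\le H_B(Z_0\mid U_0)$. The other part has probability at most
$\epsilon/\alpha$. Thus
\begin{equation}\label{eq:window}
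  \Ltok(w)\le H_B(Z_0\mid U_0)+\frac{\epsilon}{\alpha}\log|\cZ|.
\end{equation}

\emph{Spell the token.} On $B$, knowing $Z_0$ is the same as knowing the list
$Y_0,D_1,D_2,\dots$ up to its first $\#$. The entries before $D_i$ tell whether
$E_i$ occurs. If it does not, the list has already ended. If it does, those
entries are $Y_0^{i-1}=V_i$, and together with $U_0$ they determine $U_i$.
Therefore
\begin{align*}
H_B(Z_0\mid U_0)
&=H_B(Y_0\mid U_0)+\sum_{i\ge1}H_{E_i}(D_i\mid U_0,Y_0^{i-1})
  &&\text{(chain rule)}\\
&\le H_B(Y_0\mid U_0)+\sum_{i\ge1}H_{E_i}(D_i\mid U_i)
  &&\text{(less conditioning)}\\
&=H_B(Y_0\mid U_0)+\sum_{i\ge1}H_{F_i}(D_0\mid U_0)
  &&\text{(stationarity)}\\
&=H(Y_0\mid U_0,D_0)+H(D_0\mid U_0)
  &&\text{(by \eqref{eq:split})}\\
&=H(Y_0\mid U_0)
  &&\text{(chain rule).}
\end{align*}
The fourth line uses that $D_0=\#$ on $B$, that $D_0=Y_0$ off $B$, and that
$U_0$ determines $|V_0|$. The last line uses that $D_0$ is a function of
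$(U_0,Y_0)$.

Substitute this in \eqref{eq:window}. The theorem follows, because
$H(Y_0\mid U_0)=\LY(s)-I(Y_0;V_0\mid Y_{-s}^{-1})$ and
$\alpha^{-1}\log|\cZ|=R_{\cZ}\log|\cY|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:transfer}}\label{proof:transfer}

\begin{proof}
In a state $u=(v,c)\in\cZ\times\cY^s$, draw $y$ from $q(\cdot\mid c)$ and let
$d$ be the resulting decision \eqref{eq:parser}. Write $q_1$ for the law of $d$
and $q_2$ for the law of $y$ given $d$, so that
\begin{equation}\label{eq:factor}
  q(y\mid c)=q_1(d\mid u)\,q_2(y\mid u,d).
\end{equation}
Both factors lie in $[\lambda,1]$, and the second equals $1$ unless $d=\#$.

A valid window determines the state $u$ at its right end, and $\#$ is a possible
decision in that state. Draw a first symbol from $q_2(\cdot\mid u,\#)$. Then
draw decisions from $q_1$ until $\#$ appears, updating the state after each
symbol. Since $\cZ$ is finite, this stops and spells a token. Let $\tilde q$ be
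the law of that token. On invalid windows let $\tilde q$ be uniform.

Let $u_t$ and $d_t$ be the states and decisions along $y_1^n$. A window that is
followed by another token is valid. So for $w<j<m$, if $z_j$ occupies positions
$i,\dots,i'-1$, then
\[
  \tilde q(z_j\mid z_{j-w}^{j-1})
  =q_2(y_i\mid u_i,\#)\prod_{t=i+1}^{i'}q_1(d_t\mid u_t).
\]
Suppose that $m\ge w+2$, and let $z_{w+1}$ and $z_m$ start at positions $a$ and
$b$. Then $s<a\le wr+1$ and $n-r<b\le n$. The product over $w<j<m$ consists of
both factors of \eqref{eq:factor} at each position $a<t<b$, and one factor at
each of $a$ and $b$. The source loss counts both factors at each position
$s<t\le n$. The two losses therefore differ at no more than $(w+1)r+1$
positions, and at each of these the source pays between $0$ and
$\log(1/\lambda)$ more. If $m\le w+1$, no token is scored and $n\le(w+1)r$, so
the bound holds again.

Finally, suppose that $m>w$ and that some symbol fails to extend $z_m$. Then
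$\#$ is a possible decision after $z_m$, and the probability of $z_m$ is a
product of at most $r+1$ factors in $[\lambda,1]$.
\end{proof}

\begin{remark}[The final token]\label{rem:last}
Let $\cZ=\{0,1,00,01,10,11\}$ and $w=1$, and let $q$ be uniform on $\{0,1\}$.
Suppose that some $\tilde q$ has loss $n+O(1)$ on the full parse of every string
of length $n$. Strings of odd length then force $\tilde q(0\mid z)\ge\delta$ for
some $\delta>0$ and all four two-bit tokens $z$. So each two-bit token has a
two-bit successor of probability at most $(1-\delta)/4$. Following these
successors gives strings of length $2m$ with loss at least
$(m-1)(2-\log(1-\delta))$, which is not $2m+O(1)$.
\end{remark}

\section{Existence of the Stationary Parse}\label{app:stationary}

\citet{frt2026} work with an ergodic stationary Markov source. They take as
given that the stationary token process exists and describes the long-run
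averages along a one-sided parse. For completeness we verify this, which also
shows that our definitions agree with theirs.

Let the source have order $k\ge1$, and parse $Y_1Y_2\cdots$ from position $1$.
By \eqref{eq:parser}, the buffer and the last $k$ symbols form a homogeneous
Markov chain on a finite set. Almost surely it enters a closed irreducible
class. By the ergodic theorem for finite chains, its block frequencies then
converge to the block probabilities of the two-sided stationary chain on that
class. This stationary chain obeys \eqref{eq:parser}. Its symbol sequence has
the law of the source, because the block frequencies of an ergodic source
converge to its block probabilities. It is therefore a stationary parse.

Now take any finite pattern anchored at a token start. Its frequency per token
is its frequency per symbol divided by the frequency of token starts, and this
ratio is its probability given $B$. Hence long-run token averages are
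expectations under $\Pr(\cdot\mid B)$. In particular $\{Z_j\}$ is stationary
under this law, so typicality may be tested on any $w$ consecutive tokens. If
the chain can enter several classes, Theorem~\ref{thm:gain} applies to each of
them.

\end{document}
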